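# On polynomial-size time-indexed formulations for the resource-constrained modulo scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The resource-constrained modulo scheduling problem (RCMSP) models the software pipelining of inner loops. Ayala and Artigues showed that its two classical integer linear programming (ILP) formulations give the same linear programming (LP) bound. Both have pseudo-polynomial size. We extend this equivalence to formulations of polynomial size. We consider a given period, a weighted sum of start times as objective, and $n$ unit-duration tasks, each of which fits the resources on its own. The LP bound is unchanged when every task is confined within $n(n-1)$ time steps of its position in an optimal resource-unconstrained schedule. This leaves $O(n^3)$ variables, whatever the period, the horizon and the latencies, and the bound can be computed in polynomial time. The same windows preserve the stronger Dantzig-Wolfe bound. The integer optimum is already preserved by the radius $n(n-1)/2$. In the worst case this last radius is best possible, and the LP radius cannot be taken below $n(n-2)$.

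**Keywords** periodic scheduling, resource-constrained modulo scheduling, time-indexed formulations, LP relaxations, proximity

## 1 Introduction

In a periodic schedule, a finite set of tasks is repeated at regular intervals. Compilers build such schedules to overlap the iterations of a loop, subject to data dependences and to the limited number of functional units. The resource-constrained modulo scheduling problem (RCMSP) abstracts this situation. Exact methods usually try candidate periods in increasing order and solve one integer linear program for each.

Two time-indexed formulations are classical. The direct formulation of Dupont de Dinechin [9] has a binary variable for each task and each time step of the horizon. The decomposed formulation of Eichenberger and Davidson [10] has a binary variable for each task and each time step of the period, and an integer variable for each task. Ayala and Artigues [3] proved that the two formulations have the same LP bound, in particular in their strong versions (direct+) and (decomp+). They also introduced tighter Dantzig-Wolfe reformulations. Artigues [2] established equivalences of the same kind for non-periodic project scheduling.

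All these formulations grow with the horizon or with the period, which may be exponential in the length of the input. Several ways of limiting their size are known. Ayala *et al.* [4] fix a retiming beforehand, which gives a heuristic. Oppermann *et al.* [13] bound the length of an integer schedule by a sum of latencies plus a term that counts resource conflicts. Such a horizon still grows with the latencies. To our knowledge, no formulation of size independent of the numerical data was known to give exactly the classical LP bound.

This paper makes three contributions, all for a given period and under the assumptions of Section 2.

First, we show that each of the two strong formulations contains a subprogram with $O(n^3)$ variables and the same LP bound. The subprogram is obtained by deleting rows and columns outside time windows. The same windows preserve the Dantzig-Wolfe bound. This contains the equivalence of (direct+) and (decomp+) proved in [3], and it gives a polynomial-time algorithm for their common bound.

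Second, we show that windows of radius $n(n-1)/2$ preserve the integer optimum.

Last, we show that these results are essentially tight. The integer radius is exact in the worst case, and the LP radius is exact for every period smaller than $n$. Moreover, no selection of columns made independently of the nonnegative weights can do with $o(n^3)$ of them.

The main tool is a proximity lemma for difference constraints with many forbidden congruences. Proximity arguments for integer programs go back to Cook *et al.* [8]. Nägele, Santiago and Zenklusen [12] treat totally unimodular systems with a single congruence constraint. Shrinking the gaps between sorted values is a familiar way of finding small solutions of difference constraints; see for instance [5]. We combine these ideas with the polynomial argument of Brouwer and Schrijver [6] and of Alon and Füredi [1], applied over the roots of unity.

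Section 2 states the problem and Section 3 recalls the formulations. Section 4 introduces the reduced formulations and compares them with the classical ones. Section 5 shows that the windows are tight, and Section 6 concludes. Detailed proofs are in the appendices.

## 2 Problem Statement

Let $N=\{1,\dots,n\}$ be a set of tasks of unit duration. A period $\lambda\ge1$ and a horizon $T=K\lambda$ are given, with $\lambda$ and $K$ positive integers. Task $i$ receives a start time $\sigma_i\in\{0,\dots,T-1\}$ and is repeated every $\lambda$ time steps. We call $\sigma_i \bmod \lambda$ its *slot*.

Each precedence constraint $(i,j)\in E$ has a latency $\theta_i^j\in\mathbb N$ and a distance $\omega_i^j\in\mathbb N$. With $d_{ij}=\theta_i^j-\lambda\omega_i^j$, it reads

$$\sigma_j-\sigma_i\ge d_{ij}. \tag{1}$$

Any integer can occur as $d_{ij}$. A *schedule* is a vector of $\{0,\dots,T-1\}^n$ satisfying (1) for all $(i,j)\in E$. We denote the set of schedules by $S$.

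There are $m$ resources. Resource $s$ has integer availability $B_s\ge1$, and task $i$ requires $b_i^s\in\mathbb N$ units of it. We assume throughout that

$$b_i^s\le B_s\qquad\text{for all } i \text{ and } s,$$

since otherwise task $i$ cannot be executed at all. A set of tasks is *feasible* if its total demand on each resource $s$ is at most $B_s$. A schedule is *feasible* if the tasks of each slot form a feasible set.

The goal is to find a feasible schedule minimizing $w\cdot\sigma=\sum_i w_i\sigma_i$. The weights are rational and may have any sign. The makespan is modeled as usual by a final dummy task. For $K=1$ we obtain non-periodic project scheduling with unit durations and minimal and maximal time lags.

If $S$ is empty, all the relaxations below are infeasible, by Lemma 1. We therefore assume $S\neq\emptyset$ and fix

$$e\in S \quad\text{minimizing } w\cdot\sigma \text{ over } S.$$

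Thus $e$ is an optimal schedule when resources are ignored. If $w\ge0$, we may take for $e$ the earliest start schedule, that is, the componentwise minimum of $S$.

## 3 The classical ILP formulations of the RCMSP

### 3.1 Direct formulation [9]

The binary variable $x_i^t$, for $0\le t<T$, indicates that $\sigma_i=t$. For $0\le\tau<\lambda$, put $y_i^\tau=\sum_{k=0}^{K-1}x_i^{\tau+k\lambda}$. Formulation (direct+) minimizes $\sum_i w_i\sum_t t\,x_i^t$ subject to

$$\sum_t x_i^t=1\qquad \forall i\in N, \tag{2}$$

$$\sum_{h\ge t}x_i^h\le\sum_{h\ge t+d_{ij}}x_j^h\qquad\forall (i,j)\in E,\ 0\le t<T, \tag{3}$$

$$\sum_i b_i^s y_i^\tau\le B_s\qquad \forall s,\ 0\le\tau<\lambda. \tag{4}$$

Given (2), constraints (3) are the disaggregated precedence constraints.

### 3.2 Decomposed formulation [10]

Here the variables are $y_i^\tau\in\{0,1\}$ and $k_i\in\{0,\dots,K-1\}$. Formulation (decomp+) minimizes $\sum_i w_i(\lambda k_i+\sum_\tau\tau y_i^\tau)$ subject to (4) and

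$$\sum_\tau y_i^\tau=1\qquad\forall i\in N, \tag{5}$$

$$\sum_{h=\tau}^{\lambda-1}y_i^h+\sum_{h=0}^{(\tau+d_{ij}-1)\bmod\lambda}y_j^h+k_i-k_j\le 1-\Big\lfloor\frac{\tau+d_{ij}-1}{\lambda}\Big\rfloor\qquad\forall(i,j)\in E,\ 0\le\tau<\lambda. \tag{6}$$

### 3.3 Dantzig-Wolfe formulations [3]

Let $R$ be the family of nonempty feasible sets. Formulations (M-direct+) and (M-decomp+) use binary variables $z_l^\tau$, for $l\in R$, and replace (4) by

$$y_i^\tau=\sum_{l\in R:\ i\in l}z_l^\tau,\qquad\sum_{l\in R}z_l^\tau\le1. \tag{7}$$

Write $y^\tau=(y_i^\tau)_{i\in N}$. In the LP relaxations, (4) and (7) say respectively that $y^\tau$ belongs to

$$Q=\Big\{v\ge0:\ \sum_i b_i^sv_i\le B_s\ \ \forall s\Big\}\qquad\text{or}\qquad Q^M=\operatorname{conv}\{\mathbf 1_l:\ l\in R\cup\{\emptyset\}\}.$$

We shall use two properties shared by these polyhedra:

* **(P1)** If $v$ belongs to the polyhedron and $0\le v'\le v$, then so does $v'$.
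* **(P2)** The polyhedron contains every $v\ge0$ with $\sum_i v_i\le1$.

For $Q^M$, property (P1) holds because subsets of feasible sets are feasible. Property (P2) holds because singletons are feasible.

## 4 Reduced formulations for the RCMSP

### 4.1 Time windows

For an integer radius $\Delta\ge0$, let

$$W_i=\{t\in\{0,\dots,T-1\}:\ |t-e_i|\le\Delta\},\qquad V_i=\{t\bmod\lambda:\ t\in W_i\}.$$

If (form) is one of the four formulations of Section 3, the *reduced formulation* (form)$_\Delta$ is obtained as follows.

* In the direct case, keep the variable $x_i^t$ and the rows (3) of the arcs $(i,j)$ only for $t\in W_i$.
* In the decomposed case, keep the variable $y_i^\tau$ and the rows (6) of the arcs $(i,j)$ only for $\tau\in V_i$.
* Keep the rows (4), or the rows (7) and the variables $z_l^\tau$, only for $\tau\in\bigcup_iV_i$.

Deleted variables are replaced by zero in the remaining rows. Both (direct+)$_\Delta$ and (decomp+)$_\Delta$ have at most $n(2\Delta+1)$ binary variables and at most $n+(|E|+nm)(2\Delta+1)$ rows, apart from bounds.

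### 4.2 Comparison of LP relaxations

Let $z^*$(form) be the optimal value of a formulation and $\tilde z^*$(form) that of its LP relaxation. The value is $+\infty$ in case of infeasibility.

We first describe fractional solutions as random schedules. For a probability distribution $\mu$ on $S$, put

$$y_i^\tau(\mu)=\Pr\nolimits_\mu[\sigma_i\equiv\tau \pmod\lambda].$$

**Lemma 1**

*(a) A vector $x\ge0$ satisfies (2) and (3) if and only if $x_i^t=\Pr_\mu[\sigma_i=t]$ for some distribution $\mu$ on $S$.*

*(b) A pair $(y,k)$ with $y\ge0$ and $0\le k_i\le K-1$ satisfies (5) and (6) if and only if $y=y(\mu)$ and $k_i=\mathbb E_\mu\lfloor\sigma_i/\lambda\rfloor$ for some distribution $\mu$ on $S$.*

*In both cases the objective value is $\mathbb E_\mu[w\cdot\sigma]$, and integer solutions correspond to single schedules.*

*(c) Each reduced formulation, and its LP relaxation, is equivalent to the original one with the deleted variables fixed to zero.*

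**Proof** All tasks are rounded with a common random threshold. Parts (a) and (b) express known integrality properties of the precedence constraints [7, 10, 11]. A complete proof is given in Appendix I. ∎

Next, add a fictitious task $0$ that starts at time $0$ in every schedule. A *prohibition* is a triple $(i,j,c)$ with $i,j\in N\cup\{0\}$ and $c\in\mathbb Z$. A schedule $\sigma$ *respects* it if $\sigma_j-\sigma_i\not\equiv c\pmod\lambda$.

**Lemma 2** *Let $\sigma\in S$ respect a list of $D$ prohibitions, and suppose that*

$$\|\sigma-e\|_\infty>\min\{D,\ n(\lambda-1)\}.$$

*Then some $\sigma'\in S$ respects the same prohibitions and satisfies*

$$w\cdot\sigma'\le w\cdot\sigma\qquad\text{and}\qquad\|\sigma'-e\|_1<\|\sigma-e\|_1.$$

**Proof** We sort the deviations $\sigma_i-e_i$ and shrink the gaps between consecutive values. This preserves the precedence constraints and does not increase the cost. A degree count shows that $D$ prohibitions cannot exclude every way of shrinking. The details are in Appendix II. ∎

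We can now state the main result.

**Theorem 1** *Let $\Delta\ge\Delta_{LP}:=n(\min\{n,\lambda\}-1)$. Then*

$$\tilde z^*(\text{direct+})=\tilde z^*(\text{decomp+})=\tilde z^*(\text{direct+})_\Delta=\tilde z^*(\text{decomp+})_\Delta$$

*and*

$$\tilde z^*(\text{M-direct+})=\tilde z^*(\text{M-decomp+})=\tilde z^*(\text{M-direct+})_\Delta=\tilde z^*(\text{M-decomp+})_\Delta .$$

*For $\Delta=\Delta_{LP}$, formulations (direct+)$_\Delta$ and (decomp+)$_\Delta$ have at most $2n^3$ binary variables and $O(n^2(|E|+nm))$ rows.*

**Proof** A fractional solution puts a total mass of at least $1$ on at most $n$ slots. Lemma 2 lets us move a distant schedule of its support towards $e$ without bringing a new task into one of these slots. Appendix III gives the details. ∎

The very first equality is Theorem 2 of [3], on which our proof does not rely.

A smaller radius suffices for integer solutions. Let $L_s=\sum_ib_i^s$ and

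$$\Gamma=\sum_{s=1}^m\ \sum_{q=0}^{L_s-1}\lfloor q/B_s\rfloor .$$

This quantity is modeled on the conflict term of [13].

**Theorem 2** *Let $\Delta\ge\Delta_{IP}:=\min\{n(n-1)/2,\ n(\lambda-1),\ \Gamma\}$. If a feasible schedule exists, then some optimal feasible schedule satisfies $\|\sigma-e\|_\infty\le\Delta_{IP}$. In all cases, the four formulations of Section 3 and their four reduced versions have the same value $z^*$.*

**Proof** We apply Lemma 2 with prohibitions that keep competing tasks in different slots. See Appendix III. ∎

Since $\Delta_{IP}\le\Delta_{LP}$, the radius $\Delta_{LP}$ preserves the integer optimum and both LP bounds at once.

If $w\ge0$ and $e$ is the earliest start schedule, no schedule starts task $i$ before $e_i$. The window can then be cut to $[e_i,e_i+\Delta_{LP}]$. This selects at most $n^3$ start-time variables, and the selection does not depend on $w$.

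### 4.3 Computation of the lower bounds

We use the following theorem of Tardos [14]. A linear program can be solved with a number of arithmetic operations polynomial in the encoding length of its constraint matrix, independently of its right-hand side and objective. The numbers involved have polynomial length.

**Corollary 1** *The common LP bound of (direct+) and (decomp+) can be computed in polynomial time when all data, including $\lambda$ and $K$, are written in binary. The number of arithmetic operations, counting $n$ integer divisions by $\lambda$, is polynomial in $n$, $m$ and the encoding length of the demands.*

*If $m$ and the availabilities $B_s$ are bounded by constants, then this bound and the Dantzig-Wolfe bound can both be computed with a number of operations polynomial in $n$ alone.*

**Proof** The schedule $e$ is an optimal vertex of a linear program with a totally unimodular matrix, so it can be found by [14]. After computing the residues $e_i\bmod\lambda$, we write down the relaxation of (direct+)$_\Delta$ with $\Delta=\Delta_{LP}$. Its dimensions are polynomial in $n$ and $m$, and its matrix has entries $0$, $\pm1$ and $b_i^s$. We apply [14] again and conclude by Theorem 1.

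For the Dantzig-Wolfe bound, consider the usual layered knapsack network. A node records a task index and the amount of each resource used so far. An arc either skips the next task or selects it. Source-sink paths correspond to feasible sets, so $Q^M$ is a projection of the unit flow polytope of this network.

For bounded $m$ and $B_s$, the network has $O(n)$ arcs. Using one copy of it for each slot of $\bigcup_iV_i$ in place of (7) gives a linear program of polynomial dimensions with a $0,\pm1$ matrix. ∎

## 5 Tightness of the time windows

The radii of Section 4 are close to the smallest possible. In particular, the LP relaxation can require almost twice the radius that always suffices for the integer program.

**Theorem 3**

*(a) For each $n\ge2$, there is an instance with $n$ tasks, $\lambda=n$, one resource and positive weights such that, for all $\Delta<n(n-1)/2$,*

$$z^*(\text{direct+})_\Delta>z^*(\text{direct+})\qquad\text{and}\qquad\tilde z^*(\text{M-direct+})_\Delta>\tilde z^*(\text{M-direct+}).$$

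*(b) For each $2\le\lambda<n$, there is an instance with $n$ tasks, period $\lambda$ and positive weights such that, for all $\Delta<n(\lambda-1)$,*

$$\tilde z^*(\text{direct+})_\Delta>\tilde z^*(\text{direct+}).$$

*(c) For each $n=4r+1$ with $r\ge1$, there are a period, a horizon, and precedence and resource data on $n$ tasks with the following property. Take any of the four formulations, and fix to zero all its variables $x_i^t$ (in the decomposed case, $y_i^\tau$) outside a set $C$. If the LP bound is preserved for every $w\ge0$, or if the integer optimum is preserved for every $w\ge 0$, then $|C|\ge2r^3$.*

**Proof** The instances are constructed in Appendix IV. ∎

Taking $\lambda=n-1$ in (b) shows that no radius below $n(n-2)$ is valid for all instances with $n$ tasks. Part (c) shows that the order $n^3$ is optimal among all selections of columns that ignore the weights, whether or not they consist of windows.

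## 6 Summary and Conclusions

For unit-duration tasks and a given period, the equivalence of the strong direct and decomposed formulations extends to subprograms with $O(n^3)$ variables. Their size does not depend on the period, the horizon or the latencies. The same windows preserve the Dantzig-Wolfe bound and the integer optimum, and the classical LP bound can be computed in polynomial time.

These results are theoretical, and we report no experiments. The reduction matters for long horizons and large periods. When the period is small, (decomp+) is already compact and may lose no variable.

As a function of $n$ alone, the worst-case radius is exactly $n(n-1)/2$ for integer solutions. It lies between $n(n-2)$ and $n(n-1)$ for the classical LP bound, and between $n(n-1)/2$ and $n(n-1)$ for the Dantzig-Wolfe bound. We leave these last two exact values open.

## Appendix I - Proof of Lemma 1

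Throughout this appendix, $\alpha$ is uniformly distributed on $(0,1)$.

**(a)** Let $x\ge0$ satisfy (2), and put $U_i(t)=\sum_{h\ge t}x_i^h$ for $t\in\mathbb Z$. This function is nonincreasing, with $U_i(0)=1$ and $U_i(T)=0$. Constraint (3) reads $U_i(t)\le U_j(t+d_{ij})$. It holds for a single schedule, hence for every mixture of schedules.

Conversely, assume (3) and set $\sigma_i=\max\{t:U_i(t)\ge\alpha\}$. Then $0\le\sigma_i<T$. For $(i,j)\in E$ we have

$$U_j(\sigma_i+d_{ij})\ge U_i(\sigma_i)\ge\alpha,$$

so $\sigma_j\ge\sigma_i+d_{ij}$. Hence $\sigma\in S$, and $\Pr[\sigma_i=t]=U_i(t)-U_i(t+1)=x_i^t$.

**(b)** Let $y\ge0$ satisfy (5). For $t=q\lambda+\rho$ with $q\in\mathbb Z$ and $0\le\rho<\lambda$, put

$$u_i(t)=k_i-q+\sum_{h\ge\rho}y_i^h .$$

By (5),

$$u_i(t)-u_i(t+1)=y_i^{t\bmod\lambda}\qquad\text{and}\qquad u_i(t+\lambda)=u_i(t)-1. \tag{8}$$

If $\tau+d_{ij}-1=q\lambda+\rho$, then $u_j(\tau+d_{ij})=k_j-q+1-\sum_{h\le\rho}y_j^h$. Constraint (6) therefore reads $u_i(\tau)\le u_j(\tau+d_{ij})$. By (8), the family (6) is equivalent to

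$$u_i(t)\le u_j(t+d_{ij})\qquad\forall(i,j)\in E,\ \forall t\in\mathbb Z. \tag{9}$$

For a single schedule we have $u_i(t)=\lfloor(\sigma_i-t)/\lambda\rfloor+1$, and (9) follows from (1). So (6) holds for every mixture of schedules.

Conversely, assume (9) and set $\sigma_i=\max\{t:u_i(t)\ge\alpha\}$. Since $u_i(0)=k_i+1\ge1$ and $u_i(T)=k_i+1-K\le0$, we have $0\le\sigma_i<T$. As in (a), inequality (9) gives $\sigma\in S$.

Now $\sigma_i=t$ exactly when $\alpha\in(u_i(t+1),u_i(t)]$. As $t$ runs through the residue class of $\tau$, these intervals are, by (8), all the integer translates of one interval of length $y_i^\tau\le1$. They cover a part of $(0,1)$ of measure $y_i^\tau$. Hence $\Pr[\sigma_i\equiv\tau]=y_i^\tau$. Finally,

$$\mathbb E\lfloor\sigma_i/\lambda\rfloor=\sum_{q\ge1}\Pr[\sigma_i\ge q\lambda]=\sum_{q\ge1}\Pr[\alpha\le k_i+1-q]=k_i .$$

In both (a) and (b), the objective equals $\mathbb E[w\cdot\sigma]$ by linearity. If the solution is integral, so is $U_i$ or $u_i$, and $\sigma$ does not depend on $\alpha$.

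**(c)** Suppose that $x_i^t=0$. Then $U_i(t)=U_i(t+1)$ and $U_j(t+1+d_{ij})\le U_j(t+d_{ij})$. So the row (3) of index $t$ follows from the row of index $t+1$. Repeating this, we reach either an index of $W_i$ or the index $T$, where the inequality is trivial.

The same argument applies to (9) when $y_i^\tau=0$. Here the indices are taken modulo $\lambda$, and we always reach $V_i$, since it is nonempty.

For a slot outside $\bigcup_iV_i$ we have $y^\tau=0$. Then (4) holds trivially, and (7) holds exactly when $z^\tau=0$. ∎

## Appendix II - Proof of Lemma 2

**Shrinking the gaps.** Put $\delta_i=\sigma_i-e_i$ for $i\in N\cup\{0\}$, so that $\delta_0=0$. Let $v_0<v_1<\dots<v_r$ be the distinct values of the $\delta_i$, and define $\ell(i)$ by $\delta_i=v_{\ell(i)}$. Since $\sigma\ne e$, we have $1\le r\le n$. The gaps $g_u=v_u-v_{u-1}$ satisfy

$$\sum_{u=1}^r g_u=v_r-v_0\ge\|\sigma-e\|_\infty . \tag{10}$$

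For an integer vector $h$ with $0\le h\le g$, put $H_0=0$ and $H_u=h_1+\dots+h_u$, and define

$$\sigma^h_i=\sigma_i-H_{\ell(i)}+H_{\ell(0)}\qquad(i\in N\cup\{0\}).$$

Then $\sigma_0^h=0$. For $h=0$ we get $\sigma$, and for $h=g$ we get $e$. If $\ell(i)\le\ell(j)$, then

$$(\sigma_j^h-\sigma_i^h)-(e_j-e_i)=\sum_{\ell(i)<u\le\ell(j)}(g_u-h_u)\ \in\ [0,\ \delta_j-\delta_i].$$

Thus, for all $i,j\in N\cup\{0\}$, the difference $\sigma_j^h-\sigma_i^h$ lies between $e_j-e_i$ and $\sigma_j-\sigma_i$. This has three consequences.

* The vector $\sigma^h$ satisfies (1). Taking $i=0$, each $\sigma_j^h$ lies between $e_j$ and $\sigma_j$. Hence $\sigma^h\in S$.
* If $h\ne0$, the $H_u$ are not all equal, so $\sigma^h\ne\sigma$. Therefore $\|\sigma^h-e\|_1<\|\sigma-e\|_1$.
* We have $\sigma^h+\sigma^{g-h}=\sigma+e$, and $w\cdot\sigma^{g-h}\ge w\cdot e$ because $\sigma^{g-h}\in S$. Therefore $w\cdot\sigma^h\le w\cdot\sigma$.

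It remains to find $h\ne0$ such that $\sigma^h$ respects the prohibitions.

**Case 1: some $g_u\ge\lambda$.** Take $h_u=\lambda$ and all other coordinates zero. No start time changes modulo $\lambda$, so the prohibitions are respected.

**Case 2: all $g_u\le\lambda-1$.** By (10), $\|\sigma-e\|_\infty\le n(\lambda-1)$. The hypothesis of the lemma and (10) then give $\sum_ug_u>D$.

Let $\zeta$ be a primitive complex $\lambda$-th root of unity. With the convention $X_0=1$, consider the polynomial

$$F(X_1,\dots,X_r)=\prod_{u=1}^r\ \prod_{a=g_u+1}^{\lambda-1}\big(X_u-\zeta^aX_{u-1}\big)\ \cdot\prod_{(i,j,c)}\big(X_{\ell(j)}-\zeta^{\sigma_j-\sigma_i-c}X_{\ell(i)}\big),$$

where the last product runs over the $D$ prohibitions. Since $\sigma$ respects them, $F(1,\dots,1)\ne0$. Moreover,

$$\deg F\le\sum_{u=1}^r(\lambda-1-g_u)+D<r(\lambda-1).$$

Every monomial of $F$ therefore has a variable of exponent at most $\lambda-2$. In $X_1\cdots X_rF$, this variable has an exponent between $1$ and $\lambda-1$. Such a power sums to zero over the set $\Omega$ of $\lambda$-th roots of unity. Hence

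$$\sum_{X\in\Omega^r}X_1\cdots X_r\,F(X)=0 .$$

The term $X=(1,\dots,1)$ is nonzero, so $F(X)\ne0$ at some other point $X\in\Omega^r$.

Write $X_u=\zeta^{h_u}X_{u-1}$ with $0\le h_u<\lambda$. Then $h\ne0$ and $X_u=\zeta^{H_u}$. The first group of factors of $F$ is nonzero at $X$, so $h\le g$. The second group is nonzero too, so every prohibition $(i,j,c)$ satisfies

$$H_{\ell(j)}-H_{\ell(i)}\not\equiv\sigma_j-\sigma_i-c\pmod\lambda .$$

This says that $\sigma^h_j-\sigma^h_i\not\equiv c \pmod\lambda$. We take $\sigma'=\sigma^h$. ∎

## Appendix III - Proofs of Theorems 1 and 2

**Proof of Theorem 1** Let $P$ stand for $Q$ or $Q^M$. By Lemma 1, the direct and decomposed relaxations associated with $P$ both have the value of the linear program

$$\min\big\{\mathbb E_\mu[w\cdot\sigma]:\ \mu\text{ is a distribution on }S,\ \ y^\tau(\mu)\in P\ \ \forall\tau\big\}. \tag{11}$$

By Lemma 1(c), the reduced relaxations have at least this value. If (11) is infeasible, we are done.

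Otherwise, it suffices to find an optimal $\mu$ whose support contains only schedules with $\|\sigma-e\|_\infty\le\Delta_{LP}$. Such a distribution gives the value zero to all deleted variables.

Among the optimal distributions, which form a polytope, choose $\mu$ minimizing $\mathbb E_\mu\|\sigma-e\|_1$. Call $\sum_iy_i^\tau(\mu)$ the *mass* of slot $\tau$, and let $Z$ be the set of slots of mass at least $1$. The masses sum to $n$.

Let $\sigma$ be in the support of $\mu$. For each task $i$, the slot $\sigma_i\bmod\lambda$ has positive mass. The other slots have total mass less than $n$, so at most $n-1$ of them belong to $Z$. Consider the prohibitions

$$(0,i,\tau)\qquad\text{for } i\in N \text{ and }\tau\in Z\setminus\{\sigma_i\bmod\lambda\}.$$

There are at most $n(n-1)$ of them, and $\sigma$ respects them all.

Suppose that $\|\sigma-e\|_\infty>\Delta_{LP}=\min\{n(n-1),n(\lambda-1)\}$, and let $\sigma'$ be given by Lemma 2. Define $\mu'$ by moving a probability $\varepsilon\in(0,\mu(\sigma)]$ from $\sigma$ to $\sigma'$. We check that $\mu'$ is feasible for (11) when $\varepsilon$ is small.

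* Let $\tau\in Z$. Because of the prohibitions, a task occupies slot $\tau$ in $\sigma'$ only if it does so in $\sigma$. Hence $0\le y^\tau(\mu')\le y^\tau(\mu)$, and $y^\tau(\mu')\in P$ by (P1).
* Let $\tau\notin Z$. The mass of $\tau$ was less than $1$, and it increases by at most $n\varepsilon$. For small $\varepsilon$ it stays below $1$, and $y^\tau(\mu')\in P$ by (P2).

The cost of $\mu'$ is at most that of $\mu$, and its expected $\ell_1$-distance to $e$ is strictly smaller. This contradicts the choice of $\mu$, and the equalities follow.

The size estimates follow from Section 4.1, since $2\Delta_{LP}+1\le2n^2$. ∎

**Proof of Theorem 2** By Lemma 1, the integer solutions of the four formulations correspond to the feasible schedules. If there is none, all eight values are $+\infty$.

Otherwise, choose an optimal feasible schedule $\sigma$ minimizing $\|\sigma-e\|_1$. We construct two lists of prohibitions. Each list is respected by $\sigma$, and every schedule respecting it is feasible.

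* *First list.* Take $(i,j,0)$ for each pair $i<j$ of tasks that occupy different slots in $\sigma$. There are at most $n(n-1)/2$ such pairs. In a schedule respecting this list, the tasks of any slot all belong to a single slot of $\sigma$. They therefore form a feasible set.

* *Second list.* For each resource $s$, split the demand of task $i$ into $b_i^s$ unit requests. Sort the $L_s$ requests by their slot in $\sigma$, and number them $0,\dots,L_s-1$. Assign request $q$ to unit $q\bmod B_s$ of the resource. The requests of one slot are consecutive and there are at most $B_s$ of them, so they receive different units.

  For any two requests assigned to the same unit, belonging to tasks $i$ and $j$, take the prohibition $(i,j,0)$. Request $q$ shares its unit with $\lfloor q/B_s\rfloor$ earlier requests, so the list has at most $\Gamma$ members over all resources. A schedule respecting it uses each unit at most once in each slot, and is therefore feasible.

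If $\|\sigma-e\|_\infty>\Delta_{IP}$, Lemma 2 applies to the shorter of the two lists. It gives an optimal feasible schedule closer to $e$, which is a contradiction. Thus $\sigma_i\in W_i$ for all $i$, and Lemma 1(c) completes the proof. ∎

## Appendix IV - Proof of Theorem 3

We work with program (11) and use a standard fact. On a polytope, a lexicographic objective can be enforced by weights that are decreasing powers of a sufficiently large number $M$.

In parts (a) and (b) the weights are positive, so $e$ is necessarily the earliest start schedule.

**(a)** Let $\lambda=K=n$. There is one resource, of availability $1$, and every task requires it. Thus $Q=Q^M$. For $j<n$, the arc $(j,j+1)$ has latency $n+1-j$ and distance $0$. The weights are $w_j=M^{n-j}$, so an optimal distribution minimizes $(\mathbb E\sigma_1,\dots,\mathbb E\sigma_n)$ lexicographically.

The schedule $\sigma_j^*=(j-1)(n+1)$ is feasible, with task $j$ in slot $j-1$. We claim that it is the only optimal distribution.

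Clearly $\sigma_1=0$ almost surely in an optimal distribution. Suppose that tasks $1,\dots,j$ almost surely start as in $\sigma^*$. They saturate slots $0,\dots,j-1$, and the precedence constraint gives $\sigma_{j+1}\ge jn$. Hence $\sigma_{j+1}\ge jn+j=\sigma_{j+1}^*$ almost surely, and optimality forces equality. This proves the claim.

So $\sigma^*$ is the unique optimum of both the relaxation and the integer program. Finally,

$$\sigma_n^*-e_n=(n^2-1)-\sum_{j=1}^{n-1}(n+1-j)=\frac{n(n-1)}2 ,$$

so every smaller radius excludes it.

**(b)** Let $K=n$ and $B=\lambda(\lambda+1)/2$. The arc $(n,1)$ has latency $1$. The arcs $(j,j+1)$, for $1\le j\le n-2$, have latency $0$. All distances are $0$. Thus $e_n=0$ and $e_j=1$ for $j<n$. The resources are as follows, and unlisted demands are zero.

* Resource 1 has availability $1$ and is required by tasks $1,\dots,\lambda$.
* Resource 2 has availability $B$. Task $j\le\lambda$ requires $B-j$ units, and task $n$ requires $B$ units.
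* For each $j$ with $\lambda<j<n$, a further resource has availability $1$. It is required by $j$ and by the tasks $i\le\lambda$ with $i\not\equiv j\pmod\lambda$.

Task $n$ has weight $M$ and the other tasks have weight $1$. An optimal distribution therefore minimizes $\mathbb E\sigma_n$.

Consider any feasible distribution. Resource 1 forces the $\lambda\times\lambda$ matrix $(y_j^\tau)_{j\le\lambda}$ to be doubly stochastic. The constraint of resource 2 then becomes

$$B\,y_n^\tau\le\sum_{j\le\lambda}j\,y_j^\tau .$$

Both sides sum to $B$ over $\tau$, so equality holds in every slot. By Birkhoff's theorem and the rearrangement inequality,

$$\mathbb E\sigma_n\ge\sum_\tau\tau y_n^\tau=\frac1B\sum_\tau\sum_{j\le\lambda}\tau j\,y_j^\tau\ge\frac1B\sum_{j\le\lambda}j(\lambda-j).$$

The last inequality is an equality only if $y_j^{\lambda-j}=1$ for all $j\le\lambda$.

This lower bound is attained. Put $\sigma_j=(j+1)\lambda-j$ for $j<n$, and let $\sigma_n=\tau$ with probability $(\lambda-\tau)/B$ for $0\le\tau<\lambda$. These schedules belong to $S$, and all the resource constraints hold.

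Hence, in every optimal distribution, each task $j\le\lambda$ almost surely occupies slot $-j\bmod\lambda$. The further resources force the same for $\lambda<j<n$. Moreover $y_n^{\lambda-1}=1/B>0$, so some schedule of the support has $\sigma_n\ge\lambda-1$.

In this schedule, $\sigma_1\ge\lambda$ and $\sigma_1\equiv-1$, so $\sigma_1\ge2\lambda-1$. For $1\le j\le n-2$, we have $\sigma_{j+1}\ge\sigma_j$ and $\sigma_{j+1}\equiv\sigma_j-1$, so $\sigma_{j+1}\ge\sigma_j+\lambda-1$. Therefore

$$\sigma_{n-1}-e_{n-1}\ge2(\lambda-1)+(n-2)(\lambda-1)=n(\lambda-1).$$

Every smaller radius thus excludes all optimal solutions of the relaxation.

**(c)** Let $K=1$ and $\lambda=T=2r^2$. Then $x_i^t$ and $y_i^t$ both stand for $\Pr[\sigma_i=t]$. There is an origin task $o$, and there are four families of tasks $\alpha_p,\beta_p,\gamma_p,\eta_p$, for $0\le p<r$. Their offsets are

$$c(o)=0,\quad c(\alpha_p)=pr+r-1,\quad c(\beta_p)=p+r(r-1),\quad c(\gamma_p)=p,\quad c(\eta_p)=pr .$$

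We impose $\sigma_i\ge\sigma_o+c(i)$ for every task $i\neq o$.

The $2r$ tasks $\gamma_p,\eta_p$ form a rigid *block*: for any two of them, we impose $\sigma_j-\sigma_i=c(j)-c(i)$ by two opposite arcs. The common value $\sigma_i-c(i)\ge0$ is called the *level* of the block.

There are two resources of availability $1$. The first is required by the tasks $\alpha_p$ and $\gamma_p$, and the second by the tasks $\beta_p$ and $\eta_p$.

Let $0\le p,q<r$, and place the block at level $pr+q$.

* It uses the first resource at times $pr+q+\{0,1,\dots,r-1\}$. These include $c(\alpha_p)$ and no other $c(\alpha_{p'})$.
* It uses the second resource at times $pr+q+\{0,r,\dots,(r-1)r\}$. These include $c(\beta_q)$ and no other $c(\beta_{q'})$.

All these times are smaller than $\lambda-1$.

Now give weight $0$ to $\alpha_p$ and $\beta_q$, weight $1$ to the tasks of the block, and weight $M$ to the remaining tasks, which we call *heavy*. A feasible schedule is obtained by starting each heavy task $i$ at $c(i)$, the block at level $pr+q$, and $\alpha_p$ and $\beta_q$ at time $\lambda-1$.

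No task $i$ can start before $c(i)$. So in every optimal distribution, for $Q$ as well as for $Q^M$, each heavy task $i$ almost surely starts at $c(i)$, where it saturates the resource it requires, if any.

Any lower level has the form $p'r+q'$ with $0\le p',q'<r$ and $(p',q')\ne(p,q)$. At that level the block collides with a heavy task $\alpha_{p'}$ or $\beta_{q'}$, so the level has probability zero. The block is therefore almost surely at level $pr+q$.

The schedule above is thus optimal for the relaxation. Hence every optimal integer solution also has the block at level $pr+q$.

As $(p,q)$ varies, each of the $2r$ tasks of the block is forced to $r^2$ different start times. All the corresponding variables must belong to $C$, so $|C|\ge2r^3$. ∎
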